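\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}

\title{Local Quasi-Linear Models: Optimal Bias and the Degree Needed for Parametric Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DE1-$k$ estimator of Ge and Braun for regression under the constraint $g'=ag+b$ has conditional bias of order $h^{k+1}$ or $h^{k+2}$ and variance of order $1/(nh)$. It uses only the derivatives of $a$ and $b$ of order less than $k$ at the evaluation point. We determine the best bias--variance trade-off that this information allows, and give a closed-form estimator that attains it. Under the original smoothness assumption, the new estimator has the same asymptotic variance and bias $o_p(h^{k+2})$, and it is optimal over Sobolev balls with an explicit constant. For analytic coefficients the bias falls to $\exp\{-(c+o_p(1))/h\}$, and we find the best possible $c$ for every $k$. We also let $k$ grow with $n$ and obtain the exact asymptotic minimax risk at every rate of growth. For $k=o(\log n)$ the risk has order $\log n/\{n(k+1)\}$. For $k$ proportional to $\log n$ it equals the parametric variance based on the data in an explicitly determined subinterval. Full parametric efficiency is possible if and only if $k/\log n$ reaches an explicit threshold.
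\end{abstract}

\section{Introduction}

Laboratory measurements of a physical process often come with a rate law. In fire science, for example, the loss of density of a burning firebrand can be described by a first-order linear ordinary differential equation (ODE). A smoother that uses such a law should be more accurate than one that ignores it. It is natural to ask how large the gain can be, and how much of the law is needed to obtain it.

Local polynomial fitting with ODE constraints was used by \citet{dw} for parameter estimation and by \citet{gba} for curve estimation. \citet{gbb} treated the local quasi-linear (LQL) model $g'=ag+b$. Their DE1-$k$ estimator uses the equation to express the degree-$k$ Taylor polynomial of $g$ at $x$ in terms of $g(x)$, and fits this one parameter by kernel-weighted least squares. For kernel $K$, bandwidth $h$ and design density $f$, their main theorem gives a conditional bias of order $h^{k+1}$ for odd $k$ and $h^{k+2}$ for even $k$. The asymptotic variance is
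\begin{equation}\label{eq:V}
V_n=\frac{\sigma^2(x)}{n\ell f(x)},\qquad \ell=h\Big/\int K^2 .
\end{equation}
\citet{gbc} give the same orders for nonlinear equations. These results hold for fixed $k$ and come without lower bounds. The joint choice of $h$ and $k$ is left open.

A second line of work uses the equation over the whole domain \citep{dbbb,dou,gog}. It gives rates for integrated loss, including the rate $1/n$ when the solution space is finite-dimensional. In the LQL model with $a$ and $b$ completely known, solving the equation and applying weighted least squares already gives the parametric variance. This is the benchmark for a local method. With no equation at all, an analytic function can be estimated at a point with risk of order $\log n/n$, and exact constants are known in several models \citep{gl,al}. To our knowledge, the range between these two extremes, in which the DE1-$k$ estimator operates, has not been determined.

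In this paper we determine it, with exact constants and with lower bounds that apply to all estimators. The main new results are Theorems~\ref{thm:analytic} and~\ref{thm:minimax}. Several of the tools are borrowed. The optimality of penalized linear estimators and the use of hardest one-dimensional subfamilies go back to \citet{sy}, \citet{li}, \citet{don} and, for the bias--variance trade-off, \citet{low}. Re-expanding a Taylor series in a conformal coordinate is classical, and \citet{cd} proved its optimality for noiseless reconstruction. The subinterval in our risk formula is analogous to the interval on which incomplete polynomials are forced to be small \citep{lor,st}.

Section~\ref{sec:method} sets up the model and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:app} evaluates them for two examples. Section~\ref{sec:mis} considers misspecification. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and conclusions. The proofs are in the Appendix.

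\section{Methodology}\label{sec:method}

\subsection{Local Quasi-Linear Regression Model}

We observe
\[
y_i=g(x_i)+\sigma(x_i)\varepsilon_i,\quad i=1,\dots,n,\qquad g'=ag+b,
\]
where the $x_i$ have density $f$ on $I=[x_-,x_+]$. The target is $g(x)$ at a fixed interior point $x$. Put
\[
m=f/\sigma^2,\qquad \langle u,v\rangle_n=\frac1n\sum_{i=1}^n\frac{u(x_i)v(x_i)}{\sigma^2(x_i)},\qquad \|v\|_n^2=\langle v,v\rangle_n .
\]
Bias, variance and mean squared error (MSE) are always conditional on the design. We write $A_n\sim_pB_n$ if $A_n/B_n\to1$ in probability.

The \emph{$k$-jet} of a function is the list of its derivatives of orders $0,\dots,k$ at $x$. Fix a reference pair $(a_0,b_0)$ of coefficients. Let $\Phi(t)=\exp\int_x^ta_0$, and let $P$ solve $P'=a_0P+b_0$ with $P(x)=0$. Suppose that $(a,b)$ has the same derivatives of order less than $k$ at $x$ as $(a_0,b_0)$. Repeated differentiation of the ODE shows that
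\begin{equation}\label{eq:jet}
g\ \text{ and }\ g(x)\Phi+P\ \text{ have the same $k$-jet}.
\end{equation}
This is all that DE1-$k$ uses of the equation. A procedure based on these derivatives is the same function of the data for all such pairs $(a,b)$, so we assess it uniformly over them.

\subsection{Function Classes}

\textbf{(S) Finite smoothness.} Let $s\ge k+1$ be an integer and $L>0$. Let $\cH$ be the Sobolev space $W_2^s(I)$, with seminorm $\|v\|_\cH=\|v^{(s)}\|_{L^2(I)}$, and put $\psi(t)=t-x$. The class $\mathcal S_k$ consists of all $g$ that satisfy \eqref{eq:jet} and $\|g\|_\cH\le L$.

\medskip\noindent
\textbf{(A) Analytic coefficients.} Let $\Omega\supset I$ be a bounded simply connected complex domain with smooth boundary, symmetric about the real axis. Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(x)=0$ and $\psi'(x)>0$. Then $\psi$ is real on $I$, and $|\psi'|$ is bounded above and away from zero \citep[Theorem~3.5]{pom}. Let $\cH$ be the Hardy space of series $v=\sum_{j\ge0}v_j\psi^j$ with real coefficients and $\|v\|_\cH^2=\sum v_j^2<\infty$. Note that $\|v\|_\cH\le\sup_\Omega|v|$.

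Assume that $a_0,b_0$ are holomorphic in $\Omega$ and real on $I$, with $\sup_\Omega|a_0|<M$ and $\sup_\Omega|b_0|<M$. The class $\mathcal A_k$ consists of the solutions of $g'=ag+b$ with $g(x)\in[-M,M]$. Here $a,b$ range over the holomorphic functions that are real on $I$, are bounded by $M$ in $\Omega$, and have the same derivatives of order less than $k$ at $x$ as $a_0,b_0$. Every point of $\Omega$ is joined to $x$ by a path of bounded length. Integrating the ODE along it gives $\sup_\Omega|g|\le M_1$ on $\mathcal A_k$, where $M_1$ depends only on $M$ and $\Omega$. Likewise, $\Phi$ and $1/\Phi$ are bounded in $\Omega$.

\section{The Proposed Estimator}\label{sec:est}

Let $\phi_k$ and $P_k$ be the polynomials in $\psi$ of degree at most $k$ with the same $k$-jets as $\Phi$ and $P$. They are computed from the derivatives of the coefficients at $x$, without solving the ODE. Let $\cH_k\subset\cH$ be the subspace of functions with zero $k$-jet. By \eqref{eq:jet},
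\[
g=g(x)\phi_k+P_k+r_g,\qquad r_g\in\cH_k .
\]
In case (S), $\|r_g\|_\cH=\|g\|_\cH$. In case (A), $r_g$ is a tail of the series of $g$, so $\|r_g\|_\cH\le M_1$.

DE1-$k$ discards the remainder. We fit it instead. For $\lambda>0$, let $\widetilde g_k(x)$ be the value of $\theta$ in the minimizer of
\[
\|y-\theta\phi_k-P_k-r\|_n^2+\lambda\|r\|_\cH^2,\qquad \theta\in\mathbb R,\ r\in\cH_k .
\]
To compute it, define
\begin{equation}\label{eq:In}
\cI_n=\min_{r\in\cH_k}\bigl\{\|\phi_k-r\|_n^2+\lambda\|r\|_\cH^2\bigr\}.
\end{equation}
This is a Hilbert space projection, provided in case (S) that there are $s$ distinct design points. Almost surely $\cI_n>0$. Let $r_n$ be the minimizer and $v_n=\phi_k-r_n$. The normal equations are
\begin{equation}\label{eq:normal}
\langle v_n,r\rangle_n=\lambda\langle r_n,r\rangle_\cH\qquad(r\in\cH_k).
\end{equation}
They imply $\langle v_n,\phi_k\rangle_n=\cI_n$ and $\widetilde g_k(x)=\langle v_n,y-P_k\rangle_n/\cI_n$. Hence
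\begin{equation}\label{eq:exact}
\Bias\,\widetilde g_k(x)=\frac{\lambda\langle r_n,r_g\rangle_\cH}{\cI_n},\qquad
\Var\,\widetilde g_k(x)=\frac{\|v_n\|_n^2}{n\cI_n^2}.
\end{equation}
In particular, for every design with $\cI_n>0$,
\begin{equation}\label{eq:bounds}
|\Bias\,\widetilde g_k(x)|\le\|r_g\|_\cH\sqrt{\lambda/\cI_n},\qquad \Var\,\widetilde g_k(x)\le\frac1{n\cI_n}.
\end{equation}

In case (A) the reproducing kernel of $\cH_k$ is a geometric series. Writing $\boldsymbol\phi$ and $\mathbf P$ for the vectors of values of $\phi_k$ and $P_k$, and $w_i=\psi(x_i)$, we obtain
\[
\widetilde g_k(x)=\frac{\boldsymbol\phi^\top\Sigma^{-1}(\mathbf y-\mathbf P)}{\boldsymbol\phi^\top\Sigma^{-1}\boldsymbol\phi},\qquad
\Sigma_{ij}=\sigma^2(x_i)\delta_{ij}+\frac{(w_iw_j)^{k+1}}{n\lambda(1-w_iw_j)} .
\]
The denominator $\boldsymbol\phi^\top\Sigma^{-1}\boldsymbol\phi$ equals $n\cI_n$.

\section{Theoretical Properties}\label{sec:theory}

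We make the following assumptions.
\begin{itemize}
\item[(I)] The $x_i$ are independent, and $f$ is continuous and positive on $I$.
\item[(II)] The function $\sigma$ is continuous and positive on $I$.
\item[(III)] The $\varepsilon_i$ are independent and identically distributed, with mean 0 and variance 1, and are independent of the design.
\end{itemize}
The lower bounds assume Gaussian errors. They apply to all estimators, linear or not, including those that depend on $a_0$, $b_0$, $f$ and $\sigma$.

\subsection{Finite Smoothness}

Define
\[
C_{k,s}=2s\sin\frac{\pi}{2s}\prod_{j=1}^{\lfloor k/2\rfloor}\frac{\sin^2\{(2j+1)\pi/(2s)\}}{\sin^2(j\pi/s)} .
\]

\begin{theorem}[Optimal Bias under Finite Smoothness]\label{thm:finite}
In case \textnormal{(S)}, fix $k$ and $s$. Let $\ell\to0$ and $n\ell/\log n\to\infty$, and take $\lambda=m(x)\{(2s-1)\ell/(2sC_{k,s})\}^{2s}$.
\begin{itemize}
\item[(a)] We have $\Var\,\widetilde g_k(x)\sim_pV_n$, with $V_n$ as in \eqref{eq:V}, and
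\[
\sup_{\mathcal S_k}|\Bias\,\widetilde g_k(x)|\sim_p L\,\frac{(2s-1)^{s-1/2}}{(2sC_{k,s})^s}\,\ell^{\,s-1/2}.
\]
\item[(b)] For each $g\in C^s(I)$ satisfying \eqref{eq:jet}, $\Bias\,\widetilde g_k(x)=o_p(\ell^s)$.
\item[(c)] For Gaussian errors, the following holds with probability tending to one. Every estimator whose maximal absolute bias over $\mathcal S_k$ is at most that of $\widetilde g_k(x)$ has maximal variance at least $\Var\,\widetilde g_k(x)$.
\end{itemize}
\end{theorem}

\begin{remark}
\citet{gbb} assume that $g\in C^{k+2}$ near $x$. Parts (a) and (b) remain valid if $I$ is a closed neighbourhood of $x$ and the other data are discarded, since the proofs do not use $\int_If=1$. Taking $s=k+2$ therefore gives their variance with bias $o_p(h^{k+2})$, for both parities of $k$.

For a single fixed $g$, an unconstrained fit of high degree can also achieve this order. The value of the equation is measured by (a) and (c), where $k=0$ means that the equation is not used. For example, with $k=2$ and $s=4$ it divides the smallest possible maximal bias by $(1+2^{-1/2})^4\approx8.5$.
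\end{remark}

\subsection{Analytic Coefficients}

Three quantities enter the result. The first is
\[
c_k=\prod_{j=1}^{\lfloor k/2\rfloor}\Bigl(\frac{2j+1}{2j}\Bigr)^2 .
\]
By Wallis' formula, $c_k\sim2k/\pi$ as $k\to\infty$.

For the second, choose $\tau>0$ so that the hyperbolic length of $[-1,1]$ in the ellipse $\mathcal E_\tau=\{\cos\vartheta:|\mathrm{Im}\,\vartheta|<\tau\}$ equals that of $I$ in $\Omega$. This is possible because the former decreases continuously from $\infty$ to $0$ as $\tau$ increases. There is then a conformal map $\chi:\Omega\to\mathcal E_\tau$ that takes $I$ increasingly onto $[-1,1]$, and $\chi'$ is bounded. Put
\[
\rho=\frac{\chi'(x)}{\pi\tau\sqrt{1-\chi(x)^2}} .
\]

The third is an interval around $x$. Let $\zeta=(\psi+1/\psi)/2$ and $\zeta_\pm=\zeta(x_\pm)$, so that $\zeta_-<-1$ and $\zeta_+>1$. For $\alpha\le\zeta_-$ and $\beta\ge\zeta_+$, put
\begin{equation}\label{eq:Q}
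Q(z)=\Bigl(\frac{z-\alpha}{z-\zeta_-}\Bigr)^{1/2}\Bigl(\frac{z-\beta}{z-\zeta_+}\Bigr)^{1/2}\frac1{\sqrt{z^2-1}},\qquad
\Lambda_-=\int_{\zeta_-}^{-1}|Q|,\quad \Lambda_+=\int_1^{\zeta_+}|Q| .
\end{equation}
Lemma~\ref{lem:pot} shows that for $0<\kappa<\infty$ the equations
\begin{equation}\label{eq:system}
\min\{\zeta_--\alpha,\ \kappa\Lambda_--1\}=0,\qquad \min\{\beta-\zeta_+,\ \kappa\Lambda_+-1\}=0
\end{equation}
have a unique solution. Set $S_\kappa=\{t\in I:\zeta(t)\notin[\alpha,\beta]\}$, which is an open interval containing $x$, and set $S_\infty=(x_-,x_+)$. The lemma also shows that $S_\kappa=(x_-,x_+)$ exactly when
\[
\kappa\ge\kappa^*:=\frac{1}{\log(1/\max_I|\psi|)} .
\]

\begin{theorem}[Optimal Bias and Variance for Analytic Coefficients]\label{thm:analytic}
In case \textnormal{(A)}, let $N=N_n\to\infty$ with $N^2\log n/n\to0$. Let $k=k_n\ge0$ satisfy $k/N\to\kappa\in[0,\infty]$. Take $\lambda=e^{-2N}$ and define
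\[
\cJ_n=\frac{c_k\,m(x)}{\rho N}\quad\text{if }\kappa=0,\qquad
\cJ_n=\int_{S_\kappa}\Phi^2m\quad\text{if }\kappa>0 .
\]
\begin{itemize}
\item[(a)] We have
\[
\sup_{\mathcal A_k}|\Bias\,\widetilde g_k(x)|=O_p(\sqrt N e^{-N}),\qquad \Var\,\widetilde g_k(x)\sim_p\frac1{n\cJ_n}.
\]
\item[(b)] For Gaussian errors, every estimator $\widehat g$ with $\sup_{\mathcal A_k}|\Bias\,\widehat g|\le e^{-N+o_p(N)}$ satisfies
\[
\sup_{\mathcal A_k}\Var\,\widehat g\ge\frac{1-o_p(1)}{n\cJ_n}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Fix $k$, let $\ell\to0$ with $n\ell^2/\log n\to\infty$, and take $N=c_k/(\rho\ell)$. The variance is then asymptotic to the DE1-$k$ variance $V_n$. The bias of order $h^{k+1}$ or $h^{k+2}$ is replaced by the uniform bound
\[
\exp\Bigl\{-\frac{c_k+o_p(1)}{\rho\,\ell}\Bigr\}.
\]
Part (b), applied with $(1+\delta)N$ in place of $N$, shows that no estimator with this variance admits a constant larger than $c_k$. The first values are $c_0=c_1=1$, $c_2=c_3=9/4$ and $c_4=c_5=225/64$.
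\end{remark}

\begin{theorem}[Minimax Risk and the Critical Degree]\label{thm:minimax}
In case \textnormal{(A)}, let $2k/\log n\to\kappa\in[0,\infty]$ and take $\lambda=1/(n\log n)$. Put
\[
R_n=\frac{\rho\,\sigma^2(x)}{2c_kf(x)}\,\frac{\log n}{n}\quad\text{if }\kappa=0,\qquad
R_n=\Bigl(n\int_{S_\kappa}\frac{\Phi^2f}{\sigma^2}\Bigr)^{-1}\quad\text{if }\kappa>0 .
\]
Then $\sup_{\mathcal A_k}\MSE\,\widetilde g_k(x)\sim_pR_n$. For Gaussian errors,
\[
\inf_{\widehat g}\ \sup_{\mathcal A_k}\MSE\,\widehat g\sim_pR_n .
\]
In particular, the variance $(n\int_I\Phi^2f/\sigma^2)^{-1}$ of weighted least squares with completely known coefficients is asymptotically attainable if and only if $\kappa\ge\kappa^*$.
\end{theorem}

Every sequence of degrees has subsequences of the kind considered, so no rate of growth is excluded. The case $k=0$ is of the classical type mentioned in the Introduction. What is new is the dependence on $k$.

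\begin{remark}\label{rem:sigma}
The weights $\sigma^{-2}(x_i)$ are needed only when $\kappa>0$. If $\sigma$ is replaced by $1$ in the definitions of the estimator and of $\lambda$, then Theorem~\ref{thm:finite}(a,b) still holds, as do the statements about $\widetilde g_k$ for $\kappa=0$. See Appendix~\ref{app:sigma}.
\end{remark}

\section{Application}\label{sec:app}

We evaluate the constants for two equations considered by \citet{gbb}.

\medskip\noindent
\textbf{Example 1 (Michaelis--Menten model).} Here $I=[0.2,1.1]$, $a_0(t)=0.06/\{t(t+0.06)\}$ and $b_0=0$. Take $x=0.65$. The ellipse with foci at the ends of $I$ and $\tau=0.9$ avoids the poles and gives $1/\rho=0.405\pi$. For $k=2$, the bias of order $h^4$ is replaced by a bias of about $\exp(-2.86/\ell)$ on the logarithmic scale. If $\Omega$ is instead the disc of radius $0.6$ about $x$, then $\max_I|\psi|=3/4$. The critical degree is then $\log n/\{2\log(4/3)\}\approx1.74\log n$.

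\medskip\noindent
\textbf{Example 2 (firebrand model).} For given physical parameters, $a_0$ is constant and $b_0$ is an exponential function. Thus $\Omega$ may be any large disc about $x$, with $M$ chosen accordingly, and $\kappa^*$ can be made arbitrarily small. Any degree $k\sim\epsilon\log n$ with $\epsilon>0$ then suffices for parametric efficiency.

\section{Model Misspecification}\label{sec:mis}

The upper bounds use only \eqref{eq:jet} and a bound on $\|g\|_\cH$. They are therefore unchanged if the working equation is wrong away from $x$.

An error at $x$ itself can also be bounded. Suppose that $g'=a_0g+b_0+e$ on $I$, with $|g(x)|\le M$. Then $g$ differs from $g(x)\Phi+P\in\mathcal A_k$ by $\Phi\int_x^{\,\cdot}e/\Phi$. Since $\|v_n\|_n^2\le\cI_n$, the Cauchy--Schwarz inequality bounds the additional bias by $C\|e\|_{L^1(I)}\cI_n^{-1/2}$. The risk $R_n$ is thus retained whenever $\|e\|_{L^1(I)}=o(n^{-1/2})$.

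\section{Discussion}\label{sec:disc}

For analytic coefficients, Theorem~\ref{thm:minimax} removes the choice of bandwidth: the penalty $1/(n\log n)$ is asymptotically optimal for every $k$, $f$ and $M$. It also describes the effect of the degree. In the local regime $k=o(\log n)$, degree $k$ divides the risk by $c_k$. When $k\sim(\kappa/2)\log n$, the derivatives at one point are worth as much as complete knowledge of the equation on $S_\kappa$, with the data outside $S_\kappa$ discarded. Beyond $\kappa^*$, further derivatives bring no first-order gain. None of this requires the Taylor series of $g$ at $x$ to converge on $I$.

The results concern interior points, and $s$ or $\Omega$ must be specified. Apart from \eqref{eq:exact} and \eqref{eq:bounds} they are asymptotic. We have not studied performance in samples as small as those of the firebrand experiment.

\section{Conclusions}\label{sec:conc}

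Fitting the Taylor remainder reduces the bias of the DE1-$k$ estimator at no cost in asymptotic variance, and without using further derivatives of the coefficients. The resulting trade-off is optimal under both finite smoothness and analyticity. In the analytic case, the exact minimax risk is now determined at all degrees, from the nonparametric risk at $k=0$ to the parametric risk at $k\sim(\kappa^*/2)\log n$.

\appendix
\section{Proofs of Theorems~\ref{thm:finite}--\ref{thm:minimax}}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or, when it varies, on $k$.

\subsection{Two Preliminary Lemmas}

\begin{lemma}\label{lem:design}
If $\delta\to0$ and $n\delta/\log n\to\infty$, then, uniformly in $v\in W_2^1(I)$,
\[
\Bigl|\|v\|_n^2-\int_Iv^2m\Bigr|\le o_p(1)\int_I(v^2+\delta^2v'^2).
\]
\end{lemma}

\begin{proof}
Divide $I$ into equal cells of length $\delta'$, where $\delta'/\delta\to0$ and $n\delta'/\log n\to\infty$. Let $\mu_n$ put mass $1/\{n\sigma^2(x_i)\}$ at $x_i$, and let $d\mu=m\,dt$. Bernstein's inequality and a union bound give $\mu_n(J)/\mu(J)\to1$ in probability, uniformly over the cells $J$. On $J$, the function $v^2$ differs from its $\mu$-average by at most $\int_J2|vv'|$. Therefore
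\[
\Bigl|\int_Jv^2\,d(\mu_n-\mu)\Bigr|\le o_p(1)\int_Jv^2d\mu+O_p(\delta')\int_J2|vv'| .
\]
Sum over $J$ and use $2\delta|vv'|\le v^2+\delta^2v'^2$.
\end{proof}

The next lemma is standard; compare \citet{low}.

\begin{lemma}\label{lem:info}
Let the errors be Gaussian, and consider the family $g_0+tv$, $|t|\le T$, where $v(x)=1$. An estimator with absolute bias at most $B\le T$ on this family has maximal variance at least $(1-B/T)^2/(n\|v\|_n^2)$. Every estimator has maximal MSE at least $(n\|v\|_n^2+\pi^2/T^2)^{-1}$.
\end{lemma}

\begin{proof}
The Fisher information for $t$ is $n\|v\|_n^2$. If the maximal variance is finite, the mean of the estimator is continuous on $[-T,T]$ and differentiable inside. It increases by at least $2T-2B$, so its derivative is at least $1-B/T$ at some point. Apply the Cram\'er--Rao inequality there. The second claim is the van Trees inequality \citep{gill} for the prior density $T^{-1}\cos^2\{\pi t/(2T)\}$, whose information is $\pi^2/T^2$.
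\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\emph{Step 1: the limit problem.} Let $F_*$ be the unique minimizer of $\int_{\mathbb R}\{F^2+(F^{(s)})^2\}$ subject to $F^{(j)}(0)=\delta_{j0}$ for $0\le j\le k$. By Fourier transformation the minimum is $(G^{-1})_{00}$, where
\[
G_{ij}=\frac1{2\pi}\int_{\mathbb R}\frac{\xi^{i+j}}{1+\xi^{2s}}\,d\xi,\qquad 0\le i,j\le k .
\]
The even and odd indices decouple. We have $G_{2i,2j}=1/\{2s\sin(z_i+z_j)\}$ with $z_i=(4i+1)\pi/(4s)$. Cauchy's identity states that
\[
\det\Bigl[\frac1{\sin(z_i+z_j)}\Bigr]=\frac{\prod_{i<j}\sin^2(z_i-z_j)}{\prod_{i,j}\sin(z_i+z_j)} .
\]
By Cramer's rule,
\[
(G^{-1})_{00}=2s\sin(2z_0)\prod_{j=1}^{\lfloor k/2\rfloor}\frac{\sin^2(z_j+z_0)}{\sin^2(z_j-z_0)}=C_{k,s}.
\]
Similar products occur in the half-line inequalities of \citet{kal}. The dilations $F_*(c\,\cdot)$ satisfy the constraints, and differentiating at $c=1$ gives
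\begin{equation}\label{eq:split}
\int F_*^2=\frac{2s-1}{2s}C_{k,s},\qquad \int(F_*^{(s)})^2=\frac{C_{k,s}}{2s}.
\end{equation}

\emph{Step 2: part (a).} Put $\delta=(2s-1)\ell/(2sC_{k,s})$, so that $\lambda=m(x)\delta^{2s}$. For $v\in\cH$, let $F(u)=v(x+\delta u)$ on $I_n=(I-x)/\delta$, and put
\[
\cQ_n(F)=\frac{\|v\|_n^2}{m(x)\delta}+\int_{I_n}(F^{(s)})^2 .
\]
Write $\|F\|_s$ for the full $W_2^s(I_n)$ norm. By Lemma~\ref{lem:design}, the first term of $\cQ_n(F)$ equals
\[
\int_{I_n}F(u)^2\,\frac{m(x+\delta u)}{m(x)}\,du+o_p(1)\|F\|_s^2,
\]
uniformly in $F$. It suffices to argue along subsequences on which this $o_p(1)$ tends to zero almost surely. The interpolation inequality $\|F\|_s^2\le C\int\{F^2+(F^{(s)})^2\}$ holds uniformly on intervals of length at least one. Hence $\cQ_n(F)\ge c\|F\|_s^2$ for large $n$.

Since $k<s$, we have $v_n^{(s)}=-r_n^{(s)}$. Thus the rescaling $F_n$ of $v_n$ minimizes $\cQ_n$ subject to $F^{(j)}(0)=\delta^j\Phi^{(j)}(x)$ for $j\le k$, and $\cI_n=m(x)\delta\,\cQ_n(F_n)$. Adding a compactly supported correction of size $O(\delta)$ to $F_*$ gives a competitor. Therefore $\limsup\cQ_n(F_n)\le C_{k,s}$.

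Every local weak limit of $F_n$ in $W_2^s$ satisfies the constraints of Step~1, because $k\le s-1$. By lower semicontinuity and uniqueness, it equals $F_*$. The lower limit of each term of $\cQ_n(F_n)$ is at least the corresponding value in \eqref{eq:split}, and these values add to $C_{k,s}$. So both terms converge to these values. By \eqref{eq:exact},
\[
\Var\,\widetilde g_k(x)\sim_p\frac{2s-1}{2s\,n\,m(x)\delta C_{k,s}}=V_n,\qquad
\sup_{\mathcal S_k}|\Bias\,\widetilde g_k(x)|=\frac{\lambda L\|v_n\|_\cH}{\cI_n}\sim_p\frac{L\delta^{s-1/2}}{\sqrt{2sC_{k,s}}}.
\]
This proves (a).

\emph{Step 3: part (b).} By \eqref{eq:exact},
\begin{equation}\label{eq:pointbias}
\Bias\,\widetilde g_k(x)=-\frac{\delta^s}{\cQ_n(F_n)}\int_{I_n}F_n^{(s)}(u)\,g^{(s)}(x+\delta u)\,du .
\end{equation}
We control the tails by a weighted energy estimate in the manner of \citet{agm}. Fix a smooth $\omega_1\ge1$ that equals $1$ near zero and $|u|$ for $|u|\ge2$. Let $\omega(u)=\omega_1(\epsilon u)$ with $0<\epsilon<1$. Then $|\omega^{(j)}|\le C\epsilon\omega$ for $1\le j\le s$.

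The function $(\omega^2-1)F_n$ vanishes near zero. So \eqref{eq:normal} gives $\cQ_n(F_n,\omega^2F_n)=\cQ_n(F_n)$ for the associated bilinear form. The data terms of $\cQ_n(F_n,\omega^2F_n)$ and $\cQ_n(\omega F_n)$ coincide. By Leibniz' rule, their derivative terms differ by at most $C\epsilon\|\omega F_n\|_s^2$. Hence
\[
(c-C\epsilon)\|\omega F_n\|_s^2\le\cQ_n(F_n).
\]
For a small fixed $\epsilon$ this gives $\int\omega^2(F_n^{(s)})^2=O(1)$. Since $1/\omega\in L^2(\mathbb R)$, the functions $F_n^{(s)}$ have uniformly small $L^1$ tails. Together with local weak convergence, this shows that the integral in \eqref{eq:pointbias} tends to $g^{(s)}(x)\int_{\mathbb R}F_*^{(s)}=0$.

\emph{Step 4: part (c).} By Step~2, $\|v_n\|_\cH$ and $\|v_n\|_n$ are positive with probability tending to one. The functions $P_k+tv_n$ with $|t|\le T=L/\|v_n\|_\cH$ belong to $\mathcal S_k$. For $B=\lambda L\|v_n\|_\cH/\cI_n$ we have $1-B/T=\|v_n\|_n^2/\cI_n$. Lemma~\ref{lem:info} gives the lower bound $\|v_n\|_n^2/(n\cI_n^2)$, which is the variance in \eqref{eq:exact}. \qed

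\subsection{The Interval $S_\kappa$}

From now on we are in case (A). In this subsection we use the coordinate $w=\psi(z)$, so that $\Omega$ is the unit disc, $x=0$ and $I=[w_-,w_+]$. Write $b_t(w)=(w-t)/(1-tw)$.

\begin{lemma}\label{lem:pot}
For $0<\kappa<\infty$, system \eqref{eq:system} has a unique solution, which depends continuously on $\kappa$. The interval $S_\kappa$ is the whole interior of $I$ if and only if $\kappa\ge\kappa^*$. Let $E$ be the closure of $(w_-,w_+)\setminus S_\kappa$. There is a finite nonnegative measure $\nu$ on $E$ such that
\begin{equation}\label{eq:U}
U_\kappa(w)=1+\kappa\log|w|+\int\log|b_t(w)|\,d\nu(t)
\end{equation}
is continuous for $0<|w|\le1$ and satisfies
\[
U_\kappa=1\ \text{on }|w|=1,\qquad U_\kappa=0\ \text{on }E,\qquad U_\kappa<0\ \text{on }S_\kappa,\qquad U_\kappa\le0\ \text{on }I .
\]
\end{lemma}

\begin{proof}
\emph{Existence.} Put $p_-=\zeta_--\alpha$ and $p_+=\beta-\zeta_+$. The integrals $\Lambda_\pm$ are continuous in $(p_-,p_+)$. The first two factors of $Q$ are at least one on $(\zeta_-,\zeta_+)$. It follows that $\Lambda_\pm\to\infty$ as $p_\pm\to\infty$, uniformly in the other variable. Choose $T$ so that $\kappa\Lambda_\pm>1$ when $p_\pm\ge T$. Consider the map that sends each $p_\pm$ to the point of $[0,T]$ nearest to $p_\pm+1-\kappa\Lambda_\pm$. By Brouwer's theorem it has a fixed point in $[0,T]^2$. Neither coordinate of the fixed point can equal $T$, so it solves \eqref{eq:system}.

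\emph{The potential.} Given a solution, take the branch of $Q$ that is holomorphic off the cuts $[\alpha,\zeta_-]$, $[-1,1]$ and $[\zeta_+,\beta]$ and satisfies $Q(z)\sim1/z$ at infinity. Its boundary values on the cuts are purely imaginary, and its singularities are integrable. Hence
\[
U(w)=1-\kappa\,\mathrm{Re}\int_1^{(w+1/w)/2}Q(z)\,dz
\]
is single-valued and continuous for $0<|w|\le1$, and harmonic off $E\cup\{0\}$. Also $U=\kappa\log|w|+O(1)$ near zero.

On the three cuts, $U$ takes the constant values $1-\kappa\Lambda_-$, $1$ and $1-\kappa\Lambda_+$. By \eqref{eq:system}, the outer two values are nonpositive, and each is zero if its cut is nondegenerate. Since $Q>0$ on $(\beta,\infty)$ and $Q<0$ on $(-\infty,\alpha)$, the function $U$ decreases strictly from each end of $S_\kappa$ towards zero. This gives the stated signs.

On the upper side of a nondegenerate outer cut, $Q=i|Q|$. The derivative of $U$ in the direction away from the cut is therefore $\kappa|Q|>0$ in the $z$-plane, and by symmetry the same holds on the lower side. So $U$ is subharmonic across the interior of $E$. The endpoints of $E$ are removable, since $U$ is continuous. The Riesz representation of $U-1-\kappa\log|w|$, which vanishes on the unit circle, gives \eqref{eq:U}.

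\emph{Uniqueness and continuity.} Let $\widetilde U$ come from another solution. Then $\widetilde U-U$ is subharmonic off $E$, as the singularities at zero cancel. It vanishes on the circle and is nonpositive on $E$. Thus $\widetilde U\le U$, and by symmetry $\widetilde U=U$. Since $S_\kappa=\{U<0\}\cap(w_-,w_+)$, the two solutions coincide. The bound $T$ is locally uniform in $\kappa$, and limits of solutions are solutions. Uniqueness therefore implies continuity.

\emph{The threshold.} When $p_-=p_+=0$, we have $\Lambda_\pm=\operatorname{arccosh}|\zeta_\pm|=\log(1/|w_\pm|)$. This pair solves \eqref{eq:system} exactly when $\kappa\ge\kappa^*$.
\end{proof}

\subsection{An Extremal Problem}

For $v\in\cH$ and $N\ge1$,
\begin{equation}\label{eq:markov}
\sup_I|v|+\|v'\|_{L^2(I)}\le CN^2\bigl(\|v\|_{L^2(I)}+e^{-N}\|v\|_\cH\bigr).
\end{equation}
To see this, truncate the series of $v$ at degree $\lceil C_0N\rceil$. Since $\max_I|\psi|<1$, the tail and its derivative are at most $Ce^{-N}\|v\|_\cH$ on $I$ when $C_0$ is large. A polynomial $p$ of degree $d$ on a fixed interval satisfies $\|p'\|_2\le Cd^2\|p\|_2$ \citep{hst}. This bounds $\|v'\|_{L^2(I)}$, and the bound on the supremum follows.

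Call $u\in\cH$ \emph{flat} if it has the same $k$-jet as the constant $1$.

\begin{proposition}\label{prop:ext}
Let $N\to\infty$ and $k/N\to\kappa\in[0,\infty]$. Let $W$ be continuous and positive on $I$. Put $\cJ=c_kW(x)/(\rho N)$ if $\kappa=0$, and $\cJ=\int_{S_\kappa}W$ otherwise.
\begin{itemize}
\item[(i)] Every sequence of flat functions $u$ satisfies $\int_Iu^2W+e^{-2N}\|u\|_\cH^2\ge(1-o(1))\cJ$.
\item[(ii)] For every $\eta>0$ there are $\delta\in(0,1)$ and, for large $N$, flat functions $u$ with
\[
\sup_\Omega(|u|+|u'|)\le e^{(1-\delta)N},\qquad \int_Iu^2W\le(1+\eta)\cJ .
\]
\end{itemize}
\end{proposition}

In proving (i) we may assume that its left side is at most $\cJ$. Then $\|u\|_{L^2(I)}\le C$ and $\|u\|_\cH\le Ce^N$.

\begin{proof}[Proof for $\kappa>0$]
We continue to use the coordinate $w$.

(i) Fix $\kappa'\in(0,\kappa)$, and let $E$ be the set given by Lemma~\ref{lem:pot} for $\kappa'$. We may assume $u\not\equiv1$. The function
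\[
N^{-1}\log|1-u|-U_{\kappa'}
\]
is subharmonic in $\{|w|<1-1/N\}\setminus E$. This includes the point zero, because $(k+1)/N\ge\kappa'$ for large $N$.

On $E$ this function is at most $o(1)$, since $\sup_I|u|\le CN^2$ by \eqref{eq:markov}. On $|w|=1-1/N$ it is also at most $o(1)$, since there $U_{\kappa'}=1-o(1)$ and
\[
|u(w)|\le\|u\|_\cH(1-|w|^2)^{-1/2}\le C\sqrt Ne^N .
\]
The maximum principle gives $|1-u|\le\exp\{N(U_{\kappa'}+o(1))\}$. Hence $u\to1$ pointwise on $S_{\kappa'}$. Apply Fatou's lemma and let $\kappa'\uparrow\kappa$.

(ii) If $\kappa\ge\kappa^*$, take $u=1$. Otherwise choose $\kappa'\in(\kappa,\kappa^*)$ with $\int_{S_{\kappa'}}W<(1+\eta)\cJ$. Let $U$, $E$ and $\nu$ correspond to $\kappa'$. Write $S_{\kappa'}=(e_-,e_+)$ and $N'=k/\kappa'$. Choose points $t_j\in E$, depending on $N$, such that the measure with mass $2/N'$ at each $t_j$ converges weakly to $\nu$. Put
\[
G(w)=e^{N'}w^k\prod_jb_{t_j}(w)^2 .
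\]
Then $|G|\le e^{N'}$ in the disc, and $G$ does not change sign on either side of zero in $I$. We claim that
\begin{equation}\label{eq:G}
\max_I|G|\le e^{o(N)},\qquad \int_J|G|\ge e^{-o(N)}\quad\text{for each fixed nondegenerate interval }J\subset E .
\end{equation}
For the first bound, let $w_N\to w$ in $I$. Truncating the kernel $\log|b_t(w)|$ from below makes it jointly continuous. Weak convergence, followed by removal of the truncation, gives
\[
\limsup\frac1{N'}\log|G(w_N)|\le U(w)\le0 .
\]
For the second bound, note that $t\mapsto\int_J\log|b_t(w)|\,dw$ is continuous. So $\int_J\log|G|/N'\to\int_JU=0$, and Jensen's inequality applies.

Fix $\gamma>0$ with $(1+4\gamma)\kappa/\kappa'<1$. If $e_+=w_+$, put $u_+=0$. Otherwise $[e_+,w_+]\subset E$, and we put
\[
G_+(w)=G(w)e^{-\gamma N'(w-e_+)^2},\qquad u_+(w)=\int_0^wG_+\Big/\int_0^{w_+}G_+ .
\]
Apply \eqref{eq:G} to $J=[e_+,e_++\epsilon]$ and let $\epsilon\downarrow0$. This shows that the denominator is at least $e^{-o(N)}$. By the first bound in \eqref{eq:G}, $u_+'$ is then exponentially small on $I$ outside any fixed neighbourhood of $e_+$. Moreover, $u_+$ increases from $0$ to $1$ on $[0,w_+]$. Thus $u_+$ converges boundedly and almost everywhere on $I$ to the indicator of $[e_+,w_+]$. In the disc,
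\[
u_+=O(w^{k+1}),\qquad |u_+|+|u_+'|\le e^{(1+4\gamma+o(1))N'} .
\]
Define $u_-$ in the same way from $e_-$ and $w_-$. Then $u=1-u_+-u_-$ is flat, and it converges boundedly and almost everywhere on $I$ to the indicator of $S_{\kappa'}$. Since $N'/N\to\kappa/\kappa'$ and $\psi'$ is bounded, (ii) follows.
\end{proof}

\begin{proof}[Proof for $\kappa=0$]
Use the coordinate $\vartheta$ defined by $\chi=\cos\vartheta$, and let $\vartheta_0\in(0,\pi)$ correspond to $x$. Holomorphic functions in $\Omega$ correspond to even $2\pi$-periodic holomorphic functions in the strip $|\mathrm{Im}\,\vartheta|<\tau$. With $D=N/\tau$ and $\widetilde W=W\sin\vartheta/\chi'$,
\[
\int_Iu^2W=\int_0^\pi u^2\,\widetilde W\,d\vartheta,\qquad \cJ=\frac{\pi c_k\widetilde W(\vartheta_0)}{D},\qquad k+1=o(D).
\]

\emph{Step 1: Legendre kernels.} Let $L_j$ be the orthonormal Legendre polynomials on $[-1,1]$, and put $\mathcal K_k(\xi)=\sum_{j\le k}L_j(0)L_j(\xi)$. We have
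\[
2L_{2j}(0)^2=(4j+1)\binom{2j}{j}^216^{-j}=c_{2j}-c_{2j-2}\qquad(j\ge1).
\]
Hence $\int_{-1}^1\mathcal K_k^2=\mathcal K_k(0)=c_k/2$. Put $p_k=2\mathcal K_k/c_k$, so that $p_k(0)=1$ and $\int_{-1}^1p_k^2=2/c_k$.

We use the bound $|L_j(\xi)|\le C(1-\xi^2)^{-1/4}$ \citep[Theorem~7.3.3]{sz}. Inserting it in the sum and in the Christoffel--Darboux formula gives the first of the estimates
\begin{equation}\label{eq:p}
|p_k(\xi)|\le\frac{C(1-\xi^2)^{-1/4}}{1+(k+1)|\xi|}\quad(|\xi|<1),\qquad
|p_k'(\xi)|\le C_{\xi_0}(k+1)\quad(|\xi|\le\xi_0<1).
\end{equation}
The second follows from the first by Bernstein's inequality for polynomials. Chebyshev's growth bound outside $[-1/2,1/2]$ also gives $|p_k(\xi)|\le C^{k+1}e^{k|\xi|}$ on $\mathbb R$.

If $D'/(k+1)\to\infty$ and $\xi_0<1$ is fixed, then
\begin{equation}\label{eq:riemann}
\sum_{|j|\le\xi_0D'}p_k(j/D')^2\le(2+o(1))D'/c_k .
\end{equation}
Indeed, fix $T\ge1$. By \eqref{eq:p}, the terms with $|j|>TD'/(k+1)$ contribute at most $CD'/\{T(k+1)\}$. On the remaining range, $p_k^2$ is bounded and has total variation $O(T)$. That part of the sum is thus at most $D'\int p_k^2+O(T)$. Since $T$ is arbitrary and $c_k\asymp k+1$, \eqref{eq:riemann} follows.

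Next let $F_k(t)=\int_{-1}^1\mathcal K_k(\xi)e^{it\xi}d\xi$, an entire function that is real on $\mathbb R$. The reproducing property, Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:F}
F_k(t)=1+O(t^{k+1}),\qquad \int_{\mathbb R}F_k^2=\pi c_k,\qquad |F_k(t)|\le\sqrt{c_k}\,e^{|\mathrm{Im}\,t|}.
\end{equation}
Consider the functions $p_k(\xi/(k+1))\mathbf 1\{|\xi|<k+1\}$. By \eqref{eq:p}, their squared $L^2$ norms outside $[-T,T]$ are at most $C/T$. On $[-T,T]$, all but finitely many of them are uniformly bounded and uniformly Lipschitz. They therefore form a precompact subset of $L^2(\mathbb R)$. So do their Fourier transforms $2(k+1)c_k^{-1}F_k((k+1)\,\cdot)$. Consequently
\begin{equation}\label{eq:tight}
\lim_{T\to\infty}\ \sup_k\ \frac1{c_k}\int_{|t|>T(k+1)}F_k^2=0 .
\end{equation}

\emph{Step 2: part (i).} Fix $\eta>0$. For a sufficiently large fixed integer $d$, the trigonometric polynomial
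\[
q(\vartheta)=\frac{\sin\vartheta}{\sin\vartheta_0}\cos^{2d}\frac{\vartheta-\vartheta_0}{2}
\]
satisfies $q(\vartheta)^2+q(-\vartheta)^2\le(1+\eta)\widetilde W(\vartheta)/\widetilde W(\vartheta_0)$ on $[0,\pi]$. This holds because $\sin^2\vartheta/\widetilde W$ is continuous on $[0,\pi]$ and the cosine factor tends to zero away from $\vartheta_0$. Write
\[
q=\sum_j q_je^{ij(\vartheta-\vartheta_0)},\qquad uq=\sum_j u_je^{ij(\vartheta-\vartheta_0)} .
\]
By Parseval's identity,
\begin{equation}\label{eq:parseval}
2\pi\widetilde W(\vartheta_0)\sum_j|u_j|^2\le(1+\eta)\int_Iu^2W .
\end{equation}
Put $D'=(1+2\eta)D$. The functions $uq$ and $q$ have the same derivatives up to order $k$ at $\vartheta_0$, and $p_k$ has degree at most $k$. Hence
\begin{equation}\label{eq:dual}
\sum_ju_j\,p_k(j/D')=\sum_jq_j\,p_k(j/D')\longrightarrow q(\vartheta_0)=1 .
\end{equation}
The limit follows from \eqref{eq:p}, since the second sum has a fixed number of terms.

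Choose $\tau'<\tau$ with $(1+\eta)\tau'>\tau$. On $|\mathrm{Im}\,\vartheta|\le\tau'$ we have $|uq|\le C\|u\|_\cH\le Ce^N$. Therefore $|u_j|\le Ce^{N-\tau'|j|}\le Ce^{-c|j|}$ for $|j|>(1+\eta)D$. Since $|p_k(j/D')|\le C^{k+1}e^{k|j|/D'}$ and $k=o(D)$, these indices contribute $o(1)$ to the left side of \eqref{eq:dual}. For the other indices, the Cauchy--Schwarz inequality and \eqref{eq:riemann} give
\[
\sum_j|u_j|^2\ge(1-o(1))\frac{c_k}{2D'} .
\]
By \eqref{eq:parseval}, $\int_Iu^2W\ge(1-o(1))\cJ/\{(1+\eta)(1+2\eta)\}$. As $\eta$ is arbitrary, (i) follows.

\emph{Step 3: part (ii).} We periodize $F_k$, using a cutoff that preserves flatness. Let
\[
B_k(y)=\int_0^yt^k(1-t)^kdt\Big/\int_0^1t^k(1-t)^kdt .
\]
The polynomials $B_k$ and $1-B_k$ have zeros of order $k+1$ at $0$ and $1$ respectively. On $[0,1]$ we have $0\le B_k(y)\le\min(1,2y)$, because $B_k$ is convex on $[0,1/2]$ and $B_k(1/2)=1/2$. On any bounded complex set, $|B_k(y)|\le C^{k+1}|y|$. Put
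\[
\widetilde q(t)=e^{-\gamma t^2}\Bigl(\frac{\sin(t/2)}{t/2}\Bigr)^2\Bigl(\frac{\cos t-\cos2\vartheta_0}{1-\cos2\vartheta_0}\Bigr)^2 .
\]
The last factor is at most $e^{Ct^2}$ on $\mathbb R$. We can thus fix $\gamma$ so that $0\le\widetilde q(t)\le e^{-t^2}$ on $\mathbb R$. We have $\widetilde q(0)=1$. Also $\widetilde q$ vanishes at $2\pi l$ for integers $l\ne0$, and at $2\pi l-2\vartheta_0$ for all integers $l$.

Fix $\epsilon\in(0,1)$, put $D''=(1-\epsilon)D$, and define
\[
\Psi(t)=F_k(D''t)B_k(\widetilde q(t)),\qquad
u(\vartheta)=\sum_{l\in\mathbb Z}\bigl\{\Psi(\vartheta-\vartheta_0+2\pi l)+\Psi(-\vartheta-\vartheta_0+2\pi l)\bigr\}.
\]
The series converges locally uniformly in $\mathbb C$ to an even periodic function. At $\vartheta_0$, the term $\Psi(\vartheta-\vartheta_0)$ equals $1+O((\vartheta-\vartheta_0)^{k+1})$, and every other term has a zero of order at least $k+1$. So $u$ is flat.

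By \eqref{eq:F} and the Gaussian decay of $\widetilde q$,
\[
|u|\le C^{k+1}e^{(1-\epsilon^2)N}\qquad\text{for }|\mathrm{Im}\,\vartheta|\le(1+\epsilon)\tau .
\]
Cauchy's estimate in the larger ellipse $\mathcal E_{(1+\epsilon)\tau}$ then gives $\sup_\Omega(|u|+|u'|)\le e^{(1-\epsilon^2+o(1))N}$.

By \eqref{eq:F}, \eqref{eq:tight} and the continuity of $\widetilde W$,
\[
\int_0^\pi\Psi(\vartheta-\vartheta_0)^2\,\widetilde W\,d\vartheta\le(1+o(1))\frac{\pi c_k\widetilde W(\vartheta_0)}{D''}=\frac{1+o(1)}{1-\epsilon}\,\cJ .
\]
For $\vartheta\in[0,\pi]$, the arguments of all other terms stay at distance at least $c$ from zero. Since $|\Psi(t)|\le2e^{-t^2}|F_k(D''t)|$, the sum of their $L^2[0,\pi]$ norms is at most
\[
C\Bigl(\int_{|t|\ge c}F_k(D''t)^2dt\Bigr)^{1/2}=o(\sqrt{\cJ}),
\]
by \eqref{eq:tight}. Choosing $\epsilon$ with $1/(1-\epsilon)<1+\eta$ proves (ii).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:analytic} and~\ref{thm:minimax}}

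We apply Proposition~\ref{prop:ext} with $W=\Phi^2m$, so that $\cJ=\cJ_n\ge c/N$. Lemma~\ref{lem:design} with $\delta=N^{-2}$, together with \eqref{eq:markov}, gives
\begin{equation}\label{eq:equiv}
\|v\|_n^2+\lambda\|v\|_\cH^2=(1+o_p(1))\Bigl(\int_Iv^2m+\lambda\|v\|_\cH^2\Bigr)
\end{equation}
uniformly in $v\in\cH$.

Multiplication by $\Phi$ is bounded and invertible on $\cH$. The functions $v=\phi_k-r$ in \eqref{eq:In} are therefore exactly the functions $\Phi u$ with $u$ flat, and $\|v\|_\cH\asymp\|u\|_\cH$. Moreover, $\|v\|_\cH^2=\|\phi_k\|_\cH^2+\|r\|_\cH^2$, and $\lambda\|\phi_k\|_\cH^2\le\lambda\|\Phi\|_\cH^2=o(\cJ_n)$. Part (i) of the proposition, with $N$ shifted by a constant, bounds $\cI_n$ from below. Part (ii) bounds it from above. Using \eqref{eq:equiv}, we obtain
\begin{equation}\label{eq:IJ}
\cI_n\sim_p\cJ_n .
\end{equation}
Now \eqref{eq:bounds} gives the bias bound in Theorem~\ref{thm:analytic}(a) and the upper bound on the variance.

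For Theorem~\ref{thm:analytic}(b), fix $\eta>0$ and take $u$ and $\delta$ from Proposition~\ref{prop:ext}(ii). The function $g_t=P+t\Phi u$ satisfies
\[
g_t(x)=t,\qquad g_t'=a_0g_t+(b_0+t\Phi u').
\]
The derivative $u'$ has a zero of order at least $k$ at $x$. Hence $g_t\in\mathcal A_k$ for $|t|\le T=ce^{-(1-\delta)N}$, when $c$ is small. By \eqref{eq:equiv},
\[
\|\Phi u\|_n^2\le(1+\eta+o_p(1))\cJ_n .
\]
A bias bound $B=e^{-N+o_p(N)}$ satisfies $B/T=o_p(1)$. Lemma~\ref{lem:info} then proves (b), since $\eta$ is arbitrary. The bias and variance in \eqref{eq:exact} do not depend on the error distribution. Applying (b) to $\widetilde g_k(x)$ therefore gives the matching lower bound on its variance, which completes (a).

For Theorem~\ref{thm:minimax}, take $N=\frac12\log(n\log n)$. Then $k/N\to\kappa$ and $R_n\sim1/(n\cJ_n)$. By \eqref{eq:bounds} and \eqref{eq:IJ}, the squared bias is at most $M_1^2/(n\cI_n\log n)=o_p(R_n)$. The variance is $\sim_pR_n$ by Theorem~\ref{thm:analytic}(a). For the family $g_t$ above,
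\[
T^{-2}=C(n\log n)^{1-\delta}=o(n\cJ_n).
\]
By the second part of Lemma~\ref{lem:info}, the minimax risk is at least $R_n/(1+\eta+o_p(1))$. This proves the risk formula. The last assertion of the theorem follows from Lemma~\ref{lem:pot}, because $\Phi^2m>0$. \qed

\subsection{Proof of Remark~\ref{rem:sigma}}\label{app:sigma}

Let $\cI_n(\omega)$ denote \eqref{eq:In} with a continuous positive weight $\omega$ in place of $\sigma^{-2}$. The analysis of $\cI_n$ and of the bias applies to any such weight, with $m=f\omega$. For a common sequence $\lambda$, it gives
\[
\cI_n(\omega)\sim_p\omega(x)^p\,\cI_n(1),
\]
where $p=1-1/(2s)$ in case (S), and $p=1$ in case (A) with $\kappa=0$.

Let $v_n$ be computed with unit weights, and put $A_n=n^{-1}\sum_iv_n(x_i)^2\sigma^2(x_i)$. Using $v_n$ as a competitor for the weights $1\pm\epsilon\sigma^2$ gives
\[
\cI_n(1\pm\epsilon\sigma^2)\le\cI_n(1)\pm\epsilon A_n .
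\]
Letting $n\to\infty$ and then $\epsilon\downarrow0$ shows that $A_n\sim_pp\,\sigma^2(x)\cI_n(1)$. The variance of the unweighted estimator is thus
\[
\frac{A_n}{n\,\cI_n(1)^2}\sim_p\frac{p\,\sigma^2(x)}{n\,\cI_n(1)} .
\]
This is asymptotic to $V_n$ in case (S) and to $1/(n\cJ_n)$ in case (A). \qed

\end{document}
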